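\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mmse}{\mathrm{MMSE}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\RS}{\mathrm{RS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Statistical limits of rotationally invariant matrix denoising in Gaussian noise:\\ a short proof of the spherical integral formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Barbier and Macris predicted that the mutual information and the minimum mean-square error of linear-rank \emph{matrix denoising} are given by a spherical integral and its derivative. We give a short proof for square rotationally invariant signals in Gaussian noise, real or complex, Hermitian or not, at every positive signal-to-noise ratio. We assume that the spectral distribution of the signal converges, together with its second moment, to a compactly supported law. The mutual information follows from the chain rule and the capacity of an $N$-dimensional Gaussian channel. The error follows from Helly's selection theorem, because the posterior mean is a monotone function of the data matrix. No large deviation theory is used: the convergence and differentiability of the relevant spherical integral come out of the proof. We also show that, under a second moment bound, the spectral replica ansatz proposed in the same work for \emph{dictionary learning} cannot be exact at all signal-to-noise ratios unless the mutual information is $o(N^2)$.
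\end{abstract}

\maketitle

\section{Introduction}

In \emph{matrix denoising} a statistician observes
\begin{equation}\label{model}
Y=\sqrt\lambda\,S+\xi ,
\end{equation}
where $S$ is an $N\times N$ signal whose law is invariant under rotations, $\xi$ is an independent Gaussian matrix, and both have spectra of order one. How much information does $Y$ carry about $S$, and how accurately can $S$ be reconstructed, when its rank is proportional to $N$?

Barbier and Macris \cite{BM} answered both questions heuristically. Their Results 3 (Hermitian signals) and 4 (non-Hermitian signals) express the mutual information and the minimum mean-square error (MMSE) through a spherical integral, and their paper closes by asking for a proof of these two statements. Related heuristic derivations appear in \cite{Schmidt,MKMZ,Troiani}. The mutual information formula has since been proved for real symmetric signals by Pourkamali, Barbier and Macris \cite{PBM}, and for real rectangular ones in \cite{PM}. The proof in \cite{PBM} goes through an auxiliary model and a continuity estimate for the free energy as a function of the prior. Both works take the limit of the spherical integral from large deviation theory \cite{GZ,GH}. To obtain the MMSE at a given $\lambda$ one must also know that this limit is differentiable. Earlier routes either assume that a particular estimator is optimal \cite{PBM}, or evaluate the limit using the large deviations of Dyson Brownian motion \cite{GZ,MTMKZ}.

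This paper proves Results 3 and 4 of \cite{BM} in full (Theorem~\ref{thm:main}), for $\lambda>0$ and invariant priors whose spectral distribution converges, with its second moment, to a compactly supported law. The proof rests on two observations.
\begin{enumerate}
\item Once the eigenvectors of $S$ are revealed, its eigenvalues are seen through a Gaussian channel of dimension $N$. So they carry only $O(N\ln N)$ nats. This gives the mutual information formula in a few lines, with an explicit error at finite $N$.
\item The log-partition function is convex and invariant. So the posterior mean has the eigenvectors of $Y$, with eigenvalues \emph{in the same order}. Bounded families of monotone functions are compact, so weak information on the posterior mean, supplied by the spectral law of $Y$, determines its norm and hence the MMSE.
\end{enumerate}
From random matrix theory we use only a bound on the norm of $\xi$ and the classical equation for the limiting spectral law of $Y$, a law which already appears in the statement to be proved.

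The other predictions of \cite{BM} that concern us, Results 5--9, are about \emph{dictionary learning} and come from a ``spectral replica symmetric'' ansatz. We do not prove them, and they cannot hold in the generality stated. For a Gaussian prior the supremum in Result 5 is infinite. For any prior obeying a natural second moment bound, the ansatz can be exact for all $\lambda$ only if the mutual information is $o(N^2)$ (Theorem~\ref{thm:RS}).

\medskip
\noindent\emph{Organization}: Section~\ref{sec:MI} treats the mutual information. Section~\ref{sec:MMSE} treats the MMSE and ends with the main theorem. Section~\ref{sec:DL}, which that theorem does not need, is about dictionary learning. Section~\ref{sec:comp} compares the proof with earlier ones and credits its ingredients. Appendix~\ref{app} states the three classical facts (F1)--(F3) that we use.

\medskip
\noindent\emph{Notations}: We put $\KK=\mathbb R$ for $\beta=1$ and $\KK=\mathbb C$ for $\beta=2$, and $\dagger$ is the adjoint. The operator and Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$, while $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are norms of functions on $(0,1)$. The trace divided by the size of the matrix is $\tr$. A measure and its density share one symbol. A term $o_N(1)$ may be random, and tends to zero in $L^1$. Throughout, $\lambda>0$.

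\section{Denoising of a rotationally invariant matrix: mutual information}\label{sec:MI}

\subsection{The model}

We treat two cases together. Below, $U$ and $V$ are orthogonal if $\beta=1$ and unitary if $\beta=2$.
\begin{itemize}
\item \emph{Hermitian case.} The space is $\cE=\{A\in\KK^{N\times N}:A=A^\dagger\}$, rotations act by $R\cdot A=UAU^\dagger$, and $\kappa:=\beta/2$.
\item \emph{Non-Hermitian case.} The space is $\cE=\KK^{N\times N}$, rotations act by $R\cdot A=UAV^\dagger$, and $\kappa:=\beta$.
\end{itemize}
Rotations preserve the inner product $\langle A,B\rangle:=N^{-1}\Re\Tr A^\dagger B$, whose norm we write $|A|$. The noise in \eqref{model} has density proportional to $\exp(-\kappa N^2|\xi|^2/2)$ on $\cE$. This is the standard Wigner or Ginibre matrix of \cite{BM}. We set
\begin{equation*}
\mmse_N(\lambda):=\EE\big|S-\EE[S\mid Y]\big|^2,\qquad
\cJ_N(A,B):=\frac1{N^2}\ln\int dR\,\exp\big(\kappa N^2\langle R\cdot A,B\rangle\big),
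\end{equation*}
where $dR$ is the Haar probability measure. In the notation of \cite{BM}, $\cJ_N(A,\gamma B)$ is $I_N^{(\beta)}(A,B,\gamma)$ in the Hermitian case and $J_N^{(\beta)}(A,B,2\gamma)$ in the other.

Let $\tilde A:=A$ in the Hermitian case and $\tilde A:=\left(\begin{smallmatrix}0&A\\A^\dagger&0\end{smallmatrix}\right)$ otherwise. The \emph{spectral distribution} of $A$ means the empirical law of the eigenvalues of $\tilde A$. In the non-Hermitian case it is the symmetrized law of the singular values. Its quantile function $q_A$ is the nondecreasing step function on $(0,1)$ that lists the eigenvalues of $\tilde A$. The orbit of $A$ contains the diagonal matrix $D_A$ of its ordered eigenvalues (respectively singular values), and
\begin{equation}\label{quant}
|A|=\|q_A\|_2,\qquad |D_A-D_B|=\|q_A-q_B\|_2 .
\end{equation}

The hypotheses on the prior are the following.
\begin{itemize}
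\item[(H1)] The law of $S$ is rotationally invariant, $\sup_N\EE|S|^2<\infty$, and the spectral distribution of $S$ converges weakly, in probability, to a compactly supported law $\rho_S$.
\item[(H2)] $\EE|S|^2\to\theta:=\int x^2d\rho_S(x)$.
\end{itemize}
Both are used in \cite{BM}. Unlike there, $\rho_S$ may have atoms. By (F3), the spectral distribution of $Y$ converges to a compactly supported law $\rho_Y$ with second moment $\lambda\theta+1$. We call \emph{reference sequences} any deterministic $A_N,B_N\in\cE$ of bounded operator norm whose spectral distributions converge to $\rho_S$ and $\rho_Y$.

\subsection{Mutual information through the chain rule}

By invariance we may take $S=R\cdot D$, where $D=D_S$ and $R$ is Haar distributed and independent of $(D,\xi)$. Since $D$ is a function of $S$,
\begin{equation*}
I(Y;S)=I(Y;S\mid D)+I(Y;D).
\end{equation*}

The first term is explicit. Relative to the law of $\xi$, the density of $Y$ given $S$ is $\exp\kappa N^2(\sqrt\lambda\langle S,y\rangle-\lambda|S|^2/2)$. Averaging over $R$, its density given $D$ is $\exp N^2(\cJ_N(S,\sqrt\lambda y)-\kappa\lambda|S|^2/2)$. Take the expected logarithm of the ratio at $y=Y$, and use $\EE\langle S,Y\rangle=\sqrt\lambda\,\EE|S|^2$:
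\begin{equation*}
I(Y;S\mid D)=N^2\,\EE\big[\kappa\lambda|S|^2-\cJ_N(S,\sqrt\lambda Y)\big].
\end{equation*}

For the second term, reveal $R$. The matrix $\xi':=R^{-1}\cdot\xi$ has the law of $\xi$, and $D,R,\xi'$ are independent. Therefore
\begin{equation*}
I(Y;D)\le I\big((Y,R);D\big)=I(\sqrt\lambda D+\xi';D).
\end{equation*}
The input $D$ lies in the $N$-dimensional space of real diagonal matrices, and the part of $\xi'$ orthogonal to this space is independent of everything else. The capacity bound in (F1), with $d=N$, thus yields
\begin{equation}\label{sandwich}
0\le\frac{I(Y;S)}{N^2}-\EE\big[\kappa\lambda|S|^2-\cJ_N(S,\sqrt\lambda Y)\big]\le\frac{\ln(1+\kappa\lambda N\,\EE|S|^2)}{2N}.
\end{equation}

\subsection{Removing the expectation}

We have $\cJ_N(A,B)=\cJ_N(D_A,D_B)$. The Cauchy--Schwarz inequality in the exponent and \eqref{quant} then give
\begin{equation}\label{lip}
|\cJ_N(A,B)-\cJ_N(A',B')|\le\kappa\big(\|q_A-q_{A'}\|_2\,|B|+|A'|\,\|q_B-q_{B'}\|_2\big).
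\end{equation}
Assume (H1) and (H2). Regarded as functions on the product of the probability space with $(0,1)$, $q_S$ and $q_Y$ converge in measure to the quantile functions of $\rho_S$ and $\rho_Y$. Their $L^2$ norms converge to those of the limits, since $\EE|S|^2\to\theta$ and $\EE|Y|^2=\lambda\EE|S|^2+\EE|\xi|^2\to\lambda\theta+1$. Hence they converge in $L^2$. Let $s$ be any random matrix with the law of $S$, for instance $S$ itself or an independent sample. By \eqref{quant} and \eqref{lip}, for any reference sequences,
\begin{equation}\label{selfav}
|s|^2=\theta+o_N(1),\qquad \cJ_N(s,\sqrt\lambda Y)=\cJ_N(A_N,\sqrt\lambda B_N)+o_N(1).
\end{equation}
Combining this with \eqref{sandwich}, we have proved the following.

\begin{theorem}[Mutual information at finite size]\label{thm:MI}
The bounds \eqref{sandwich} hold for every $N$ and every rotationally invariant prior with finite second moment. Under (H1) and (H2), for any sample $s$ of the prior and any reference sequences,
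\begin{equation*}
\frac{I(Y;S)}{N^2}=\kappa\lambda|s|^2-\cJ_N(s,\sqrt\lambda Y)+o_N(1)=\kappa\lambda\theta-\cJ_N(A_N,\sqrt\lambda B_N)+o_N(1).
\end{equation*}
\end{theorem}

\noindent\emph{Remark 1:} If the convergence of the spherical integral is quoted from \cite{GZ,GH}, as in \cite{BM,PBM,PM}, the proof of the mutual information formula ends here. The next section deals with the MMSE, and also makes that quotation unnecessary.

\section{Denoising of a rotationally invariant matrix: mean-square error}\label{sec:MMSE}

Until further notice we assume only (H1). Let $m(Y):=\EE[S\mid Y]$ and $\eta:=\EE[\xi\mid Y]=Y-\sqrt\lambda\,m(Y)$. Since $\sqrt\lambda\,(S-m(Y))=\eta-\xi$,
\begin{equation}\label{pyth}
\lambda\,\mmse_N(\lambda)=\EE|\xi|^2-\EE|\eta|^2 .
\end{equation}
The first term tends to $1$, so our task is to find the limit of $\EE|\eta|^2$.

\subsection{The posterior mean is a monotone function of the data}

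Let $P_S$ be the prior. The log-partition function
\begin{equation*}
\psi(y):=\ln\int dP_S(s)\exp\kappa N^2\Big(\sqrt\lambda\langle s,y\rangle-\frac\lambda2|s|^2\Big)
\end{equation*}
is smooth, convex and rotationally invariant, with gradient $\kappa N^2\sqrt\lambda\,m(y)$. Invariance, and then the tangent inequality $0=\psi(R\cdot y)-\psi(y)\ge\langle\nabla\psi(y),R\cdot y-y\rangle$, give
\begin{equation}\label{equiv}
m(R\cdot y)=R\cdot m(y),\qquad\langle m(y),R\cdot y\rangle\le\langle m(y),y\rangle .
\end{equation}

Take $y=D_Y$. As $Y$ has a density, the entries $y_i$ are almost surely distinct, and positive in the non-Hermitian case. Conjugation by a diagonal matrix of signs fixes $y$, so it fixes $m(y)$. Thus $m(y)$ is diagonal; call its entries $m_i$. They are real in the Hermitian case. In the non-Hermitian case, let $R$ in \eqref{equiv} multiply row $i$ by an arbitrary element of $\KK$ of modulus one. This gives $|m_i|\le\Re m_i$, that is, $m_i\ge0$. In both cases, letting $R$ exchange the indices $i$ and $j$ gives
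\begin{equation*}
(m_i-m_j)(y_i-y_j)\ge0 .
\end{equation*}
So $\tilde Y$ and $\widetilde{m(Y)}$ have a common eigenbasis in which both lists of eigenvalues are nondecreasing. (In the non-Hermitian case the eigenvalues are $\pm y_i$ and $\pm m_i$, with matching signs.) In this basis the eigenvalues of $\tilde\eta$ are listed by $h_N:=q_Y-\sqrt\lambda\,q_{m(Y)}$. Consequently
\begin{equation}\label{mono}
q_Y-h_N\ \text{is nondecreasing},\qquad\|h_N\|_2=|\eta|,\qquad\|h_N\|_\infty=\|\eta\|_\op\le\EE\big[\|\xi\|_\op\mid Y\big],
\end{equation}
and, for $\Im z>0$,
\begin{equation}\label{test}
\int_0^1\frac{h_N(v)\,dv}{(z-q_Y(v))^2}=\tr\tilde\eta\,(z-\tilde Y)^{-2}=\EE\big[\tr\tilde\xi\,(z-\tilde Y)^{-2}\mid Y\big].
\end{equation}

\subsection{Varying the strength of the noise}

Fix $z$ with $\Im z>0$. The last trace in \eqref{test} is $\gamma_N'(1)$, where
\begin{equation*}
\gamma_N(u):=\tr(z-\sqrt\lambda\tilde S-u\tilde\xi)^{-1},\qquad|\gamma_N'|\le\frac{|\xi|}{(\Im z)^2},\qquad|\gamma_N''|\le\frac{2|\xi|^2}{(\Im z)^3}.
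\end{equation*}
By (F3), for $u>0$ the bounded variable $\gamma_N(u)$ converges in $L^1$ to a solution $g_u(z)$ of
\begin{equation}\label{pastur}
g_u(z)=G\big(z-u^2g_u(z)\big),\qquad G(\omega):=\int\frac{d\rho_S(x)}{\omega-\sqrt\lambda x}.
\end{equation}
The bound on $\gamma_N'$ shows that $g_u(z)$ is continuous in $u$. The function $g:=g_1$ is the Cauchy transform $\int(z-x)^{-1}d\rho_Y(x)$.

Put $\omega:=z-g(z)$, so that $\Im\omega>-\Im g(z)>0$. The imaginary part of \eqref{pastur} reads
\begin{equation*}
\int\frac{d\rho_S(x)}{|\omega-\sqrt\lambda x|^2}=\frac{-\Im g(z)}{\Im\omega}<1 .
\end{equation*}
Hence $|g(z)|<1$ and $|G'(\omega)|<1$. The first bound implies that $\rho_Y$ has a bounded density, and that $g$ has boundary values almost everywhere, of the form $g(x+{\rm i}0)=H(x)-{\rm i}\pi\rho_Y(x)$ with $H$ real. The second lets us apply the implicit function theorem to \eqref{pastur}:
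\begin{equation*}
g'(z)=\frac{G'(\omega)}{1+G'(\omega)},\qquad\partial_ug_u(z)\big|_{u=1}=-2g(z)\frac{G'(\omega)}{1+G'(\omega)}=-(g^2)'(z).
\end{equation*}
Now $\gamma_N'(1)$ differs from $(\gamma_N(1+\delta)-\gamma_N(1))/\delta$ by at most $\delta|\xi|^2/(\Im z)^3$. Letting $N\to\infty$ and then $\delta\downarrow0$ shows that $\gamma_N'(1)\to-(g^2)'(z)$ in $L^1$. Conditional expectation contracts $L^1$, so \eqref{test} gives
\begin{equation}\label{weak}
\int_0^1\frac{h_N(v)\,dv}{(z-q_Y(v))^2}\longrightarrow-(g^2)'(z)\quad\text{in }L^1 .
\end{equation}

\subsection{The limiting error through Helly's theorem}

We now show that
\begin{equation}\label{Phi}
\EE|\eta|^2\longrightarrow\frac{4\pi^2}3\int\rho_Y(x)^3dx .
\end{equation}
The variables $\|h_N\|_2^2=|\eta|^2\le\EE[|\xi|^2\mid Y]$ are uniformly integrable by (F2), so it is enough to prove that they converge in probability. Let $q$ be the quantile function of $\rho_Y$. Every subsequence has a further subsequence along which, almost surely:
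\begin{itemize}
\item $q_Y\to q$ almost everywhere on $(0,1)$, by (F3);
\item $\|h_N\|_\infty$ stays bounded, by \eqref{mono} and (F2);
\item the limit in \eqref{weak} holds for all $z$ in a countable dense subset of the upper half-plane.
\end{itemize}
Fix such an outcome. The functions $q_Y-h_N$ are nondecreasing and uniformly bounded on compact subintervals of $(0,1)$. By Helly's selection theorem, any subsequence of the $h_N$ has a further subsequence that converges almost everywhere to a bounded function $h$. Along it, dominated convergence gives $\|h_N\|_2\to\|h\|_2$ and
\begin{equation*}
\int_0^1\frac{h(v)\,dv}{(z-q(v))^2}=-(g^2)'(z),
\end{equation*}
first on the dense set and then, by continuity, whenever $\Im z>0$. It remains to check that this identity forces $\|h\|_2^2$ to equal the right side of \eqref{Phi}.

Since $\rho_Y$ has no atoms, its distribution function $F$ satisfies $F(q(v))=v$. So $h=\varphi\circ q$ with $\varphi:=h\circ F$ bounded. Changing variables and integrating in $z$, we get
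\begin{equation*}
\int\frac{\varphi(x)\rho_Y(x)}{z-x}\,dx=g(z)^2,
\end{equation*}
because both sides vanish as $z\to{\rm i}\infty$. Stieltjes inversion gives $-\pi\varphi\rho_Y=\Im(H-{\rm i}\pi\rho_Y)^2=-2\pi H\rho_Y$ almost everywhere. Hence $\varphi=2H$ almost everywhere with respect to $\rho_Y$, and $\|h\|_2^2=4\int H^2\rho_Y\,dx$. Finally, $|g(z)|\le C/(1+|z|)$ for some constant $C$, so Cauchy's theorem gives $\int g(x+{\rm i}0)^3dx=0$. The imaginary part of this identity is $3\int H^2\rho_Y\,dx=\pi^2\int\rho_Y^3\,dx$. This proves \eqref{Phi}. By \eqref{pyth}, $\mmse_N(\lambda)$ has a limit $\cM(\lambda)$ that depends on the prior only through $\rho_S$.

This last property also gives the continuity of $\cM$. If $\lambda_N\to\lambda>0$, the signals $\sqrt{\lambda_N/\lambda}\,S$ satisfy (H1) with the same $\rho_S$. Their MMSE at $\lambda$ is $(\lambda_N/\lambda)\mmse_N(\lambda_N)$, so $\mmse_N(\lambda_N)\to\cM(\lambda)$. Given $t_k\to\lambda$, choose $N_1<N_2<\cdots$ with $|\mmse_{N_k}(t_k)-\cM(t_k)|\le1/k$. Taking $\lambda_{N_k}=t_k$, and $\lambda_N=\lambda$ for the other $N$, gives $\cM(t_k)\to\cM(\lambda)$. We have proved:

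\begin{theorem}[Asymptotic MMSE]\label{thm:MMSE}
Under (H1), for every $\lambda>0$,
\begin{equation*}
\mmse_N(\lambda)\longrightarrow\cM(\lambda):=\frac1\lambda\Big(1-\frac{4\pi^2}3\int\rho_Y(x)^3dx\Big),
\end{equation*}
and $\cM$ is continuous on $(0,\infty)$.
\end{theorem}

\subsection{Expressing the result through the spherical integral}

We have $\mmse_N\le\sup_N\EE|S|^2$. The I-MMSE relation in (F1) and dominated convergence therefore give, under (H1),
\begin{equation}\label{MIlim}
\frac{I(Y;S)}{N^2}=\frac\kappa2\int_0^\lambda\mmse_N(t)\,dt\longrightarrow\frac\kappa2\int_0^\lambda\cM(t)\,dt .
\end{equation}
Given reference sequences, the signal $R\cdot A_N$ with $R$ Haar distributed satisfies both (H1) and (H2). Comparing \eqref{MIlim} with Theorem~\ref{thm:MI} for this signal shows that
\begin{equation}\label{Jlim}
\cJ_N(A_N,\sqrt\lambda B_N)\longrightarrow\cJ(\lambda):=\kappa\lambda\theta-\frac\kappa2\int_0^\lambda\cM(t)\,dt .
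\end{equation}
So the spherical integral converges, its limit is continuously differentiable on $(0,\infty)$, and $\cM=2\theta-(2/\kappa)\cJ'$.

Results 3 and 4 of \cite{BM} also involve the derivative of the random spherical integral at finite $N$. Assume (H2) as well, let $s$ be a sample of the prior, and put
\begin{equation*}
j_N(\lambda):=\cJ_N(s,\sqrt\lambda Y)=\cJ_N(s,\lambda S+\sqrt\lambda\,\xi).
\end{equation*}
By \eqref{selfav} and \eqref{Jlim}, $j_N(t)\to\cJ(t)$ in $L^1$ for each $t>0$. The function $B\mapsto\cJ_N(s,B)$ is convex, and its gradient has norm at most $\kappa|s|$. Hence $j_N''(t)\ge-\kappa|s||\xi|/(4t^{3/2})$. With $K_N:=\kappa|s||\xi|\lambda^{-3/2}$ and $0<\delta<\lambda/2$, this implies
\begin{equation*}
\frac{j_N(\lambda)-j_N(\lambda-\delta)}\delta-\delta K_N\le j_N'(\lambda)\le\frac{j_N(\lambda+\delta)-j_N(\lambda)}\delta+\delta K_N .
\end{equation*}
As $\EE K_N$ is bounded, letting $N\to\infty$ and then $\delta\downarrow0$ gives $j_N'(\lambda)\to\cJ'(\lambda)$ in $L^1$. Together with Theorems~\ref{thm:MI} and \ref{thm:MMSE}, this completes the proof of the main theorem.

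\begin{theorem}[Results 3 and 4 of \cite{BM}]\label{thm:main}
Consider model \eqref{model} with $\beta\in\{1,2\}$, in the Hermitian or the non-Hermitian case, and assume (H1). For every $\lambda>0$ the limit $\cJ(\lambda)=\lim_N\cJ_N(A_N,\sqrt\lambda B_N)$ exists and is the same for all reference sequences. It is continuously differentiable in $\lambda$, and
\begin{equation*}
\frac{I(Y;S)}{N^2}\longrightarrow\kappa\lambda\int x^2d\rho_S(x)-\cJ(\lambda),\qquad
\mmse_N(\lambda)\longrightarrow2\int x^2d\rho_S(x)-\frac2\kappa\,\cJ'(\lambda).
\end{equation*}
If (H2) also holds, then for any sample $s$ of the prior,
\begin{align*}
\frac{I(Y;S)}{N^2}&=\kappa\lambda|s|^2-\cJ_N(s,\sqrt\lambda Y)+o_N(1),\\
\mmse_N(\lambda)&=2\,\EE|s|^2-\frac2\kappa\,\frac d{d\lambda}\cJ_N(s,\sqrt\lambda Y)+o_N(1),
\end{align*}
where the derivative is taken at fixed $s$, $S$ and $\xi$.
\end{theorem}

\noindent\emph{Remark 2:} In the notation of \cite{BM}, $\cJ(\lambda)$ is $I^{(\beta)}[\rho_S,\rho_Y,\sqrt\lambda]$ or $J^{(\beta)}[\rho_S,\rho_Y,2\sqrt\lambda]$. We have corrected two slips of normalization. For spectra of order one the squared Frobenius error must be divided by $N$ rather than $N^2$. Also, the last argument of $J^{(\beta)}$ in the MMSE formulas of Result 4 must be $2\sqrt\lambda$, as it is in the mutual information formulas there.

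\medskip
\noindent\emph{Remark 3:} As a check, let $S$ have the law of $\xi$. Then $\rho_Y$ is the semicircle law of variance $1+\lambda$, for which $(4\pi^2/3)\int\rho_Y^3\,dx=1/(1+\lambda)$. We find $\cM(\lambda)=1/(1+\lambda)$ and $I(Y;S)/N^2\to(\kappa/2)\ln(1+\lambda)$, as expected for independent Gaussian entries.

\section{Dictionary learning}\label{sec:DL}

\subsection{The model and the spectral replica prediction}

Both dictionary learning models of \cite{BM} have the form $Y=\sqrt\lambda\,W+Z$, with $Z$ a standard Gaussian vector in a Euclidean space of dimension $O(N^2)$. In the Hermitian model $W=XX^\dagger/\sqrt N$ with $X\in\KK^{N\times M}$, and the inner product is $(W,W')=(\beta/2)\Tr WW'$. In the other model $W=ST^\dagger/\sqrt N$ and $(W,W')=\beta\Re\Tr W^\dagger W'$. Write $\|W\|^2=(W,W)$ and $i(\lambda):=I(Y;W)$. This is also the mutual information between $Y$ and the factors.

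The $k$th moment of the partition function is $\EE\prod_{0\le a<b\le k}e^{\lambda(W^a,W^b)}$, where the $W^a$ are independent copies of $W$. The ansatz of \cite[Secs.~V\,B and VI\,B]{BM} decouples the pairs $a<b$, which replaces this moment by $(\EE e^{\lambda(W,W')})^{k(k+1)/2}$, with $W'$ an independent copy of $W$. (The Haar matrices inserted in the second model do not change the law of a single pair, since the priors there are invariant.) Letting $k\to0$ produces the prediction
\begin{equation}\label{iRS}
i_\RS(\lambda):=\frac\lambda2\,\EE\|W\|^2-\frac12\ln\EE\,e^{\lambda(W,W')} .
\end{equation}
Results 5--9 of \cite{BM} are obtained from \eqref{iRS} by saddle-point evaluation.

\subsection{An inequality between the prediction and the true value}

Let $p(y\mid W)$ and $p(y)$ be the conditional and unconditional densities of $Y$ at signal-to-noise ratio $4\lambda$. Let $r(W):=\lambda(\|W\|^2-\EE\|W\|^2)/2$, which has mean zero. By Jensen's inequality,
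\begin{equation*}
e^{-i(4\lambda)/2}\le\EE\Big[e^{r(W)}\sqrt{p(Y)/p(Y\mid W)}\Big]=\int\sqrt{p(y)}\;\EE\Big[e^{r(W)}\sqrt{p(y\mid W)}\Big]dy .
\end{equation*}
Apply the Cauchy--Schwarz inequality in $y$, and use $\int\sqrt{p(y\mid W)p(y\mid W')}\,dy=e^{-\lambda\|W-W'\|^2/2}$:
\begin{equation*}
e^{-i(4\lambda)}\le\EE\,e^{r(W)+r(W')-\lambda\|W-W'\|^2/2}=e^{-2i_\RS(\lambda)} .
\end{equation*}

Suppose now that the dimension and $\EE\|W\|^2$ are at most $CN^2$. By (F1), $\iota(\lambda):=\limsup_Ni(\lambda)/N^2\le(C/2)\ln(1+\lambda)$. If $i-i_\RS=o(N^2)$ at every $\lambda$, the inequality above gives $\iota(4\lambda)\ge2\iota(\lambda)$. Then $2^\ell\iota(\lambda)\le(C/2)\ln(1+4^\ell\lambda)$ for all integers $\ell\ge1$, which forces $\iota(\lambda)=0$. We have proved:

\begin{theorem}[Obstruction to spectral replica symmetry]\label{thm:RS}
For any prior with $\EE\|W\|^2<\infty$, one has $2i_\RS(\lambda)\le i(4\lambda)$. If $\EE\|W\|^2=O(N^2)$ and $i(\lambda)-i_\RS(\lambda)=o(N^2)$ for every $\lambda>0$, then $i(\lambda)=o(N^2)$ for every $\lambda>0$.
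\end{theorem}

The case checked in \cite[Sec.~V\,D]{BM} has zero mutual information, so it is consistent with this theorem.

\subsection{Two explicit cases}

\noindent\emph{Example 1 (projector signal):} Let $X/\sqrt N$ be a uniformly distributed $N\times M$ isometry, with $M/N\to\alpha\in(0,1)$. After the data are divided by $\sqrt N$, this is the Hermitian model \eqref{model} with $S$ a uniform projector of rank $M$. Since $m(Y)$ commutes with $Y$, we have $[\xi,S]=[Y,S]=[Y,S-m(Y)]$, and so
\begin{equation*}
N^{-1}\|[\xi,S]\|_F^2\le4\|Y\|_\op^2\,|S-m(Y)|^2 .
\end{equation*}
The left side equals $2N^{-1}\|S\xi(1-S)\|_F^2$, which tends to $2\alpha(1-\alpha)$ in probability. By (F2), $\|Y\|_\op$ is bounded by a constant with probability tending to one. Hence $\cM>0$, and $i(\lambda)$ is of order $N^2$ by \eqref{MIlim}. By Theorem~\ref{thm:RS}, the prediction \eqref{iRS} fails at this order for some $\lambda$.

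\medskip
\noindent\emph{Example 2 (Gaussian signal):} Result 5 of \cite{BM} contains the supremum over $\sigma$ of $\ln p_n(\sigma)+(\beta\lambda N/2)\Tr\sigma^2$. Here $p_n$ is the joint density of the nonzero singular values of $Q=X^\dagger X'/N$, with $X'$ an independent copy of $X$. If this supremum were finite, $p_n$ would have a Gaussian upper bound, and $\EE e^{c|Q_{11}|^2}\le\EE e^{c\Tr\sigma^2}$ would be finite for small $c>0$. But when $X$ has independent standard Gaussian entries, $Q_{11}$ is conditionally Gaussian given $X$ with an unbounded variance, so $\EE e^{c|Q_{11}|^2}=\infty$ for every $c>0$. For this prior the supremum is infinite at every $N$ and every $\lambda>0$.

\section{Comparison with earlier proofs, conclusion and open problems}\label{sec:comp}

The limiting denoising formulas are not new; the contribution here is their proof. The closest work is \cite{PBM}. Its Theorem 1 is the limit of the mutual information for real symmetric signals. It is proved first for an auxiliary model with frozen eigenvalues, and then transferred to the true prior by a pseudo-Lipschitz estimate for the free energy. Inequality \eqref{sandwich} replaces both steps. The chain-rule decomposition behind it is suggested in \cite[Sec.~II\,D]{BM}, with a count of degrees of freedom in place of a bound. Revealing the rotation is what turns that count into a proof. Theorem 4 of \cite{PM} treats real non-symmetric signals under logarithmic integrability conditions on $\rho_S$. We do not need those conditions, but we treat only square matrices, as in \cite{BM}, whereas \cite{PM} allows rectangular ones.

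The expression in Theorem~\ref{thm:MMSE} is Theorem 2 in the arXiv version of \cite{PBM}, where the estimator of Bun, Allez, Bouchaud and Potters \cite{BABP} is assumed to be optimal. An unconditional route is to evaluate the limiting free entropy by combining \cite{PBM} with the large deviation theorem of \cite{GZ}, as in \cite[Theorem 4.3]{MTMKZ}, and then to differentiate. Section~\ref{sec:MMSE} goes in the opposite direction, from the MMSE to the spherical integral, and needs no large deviations. Semerjian \cite{Semerjian} reaches the estimator of \cite{BABP} through polynomial estimators whose degree tends to infinity after $N$. Monotonicity is what lets us work with the posterior mean itself.

Several ingredients are borrowed. The ordering property of gradients of convex invariant functions is classical, see Lewis \cite{Lewis}. Monotonicity of the \emph{limiting} shrinkage function, for rectangular matrices, is derived from the self-consistent equation in \cite[Lemma 3]{He}. Identifying an optimal shrinkage through traces against the resolvent goes back to Ledoit and P\'ech\'e \cite{LP}. The function $2H$ and the right side of \eqref{Phi} are Voiculescu's conjugate variable and free Fisher information \cite{Voiculescu}. The inequality in Theorem~\ref{thm:RS} is a form of Gallager's cutoff-rate bound with a tilt on the input power \cite{Gallager}.

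Our argument gives the limit of the spherical integral only for the pairs $(\rho_S,\rho_Y)$ that arise in denoising, and does not replace \cite{GZ,GH} for general pairs. It relies on Gaussian noise for the convexity of $\psi$, and on invariance of the prior throughout. Without invariance, we offer no replacement for the dictionary learning formulas; see \cite{BCKO} for recent work on that problem. Theorem~\ref{thm:RS} indicates that a correct replica treatment must keep the dependence between different pairs of replicas.

\appendix
\section{Classical facts}\label{app}

\noindent\emph{(F1) Gaussian channels.} Let $X\in\mathbb R^d$ have a finite second moment, and let $Z$ be an independent standard Gaussian vector. The capacity bound \cite[Ch.~9]{CT} and the I-MMSE relation \cite{GSV} are
\begin{equation*}
I(X+Z;X)\le\frac d2\ln\Big(1+\frac{\EE\|X\|^2}d\Big),\qquad
I(\sqrt\lambda X+Z;X)=\frac12\int_0^\lambda\EE\big\|X-\EE[X\mid\sqrt tX+Z]\big\|^2dt .
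\end{equation*}
They apply to \eqref{model} because $\sqrt\kappa\,N\xi$ is a standard Gaussian vector of $\cE$.

\medskip
\noindent\emph{(F2) Size of the noise.} Since $\dim\cE/(\kappa N^2)\to1$, the law of large numbers gives $|\xi|^2\to1$ in $L^1$. There is a constant $C$ such that $\EE(\|\xi\|_\op-C)_+\to0$. This follows by integrating the standard tail bound for the norm of a Gaussian matrix \cite[Sec.~4.4]{Vershynin}.

\medskip
\noindent\emph{(F3) Spectrum of the data.} Let $S$ be independent of $\xi$, with spectral distribution converging weakly in probability to a compactly supported law $\rho_S$ of second moment $\theta$. For $u>0$, the spectral distribution of $\sqrt\lambda S+u\xi$ converges weakly in probability to the free convolution of the law $\rho_S$, dilated by $\sqrt\lambda$, with the semicircle law of variance $u^2$. This limit has compact support and second moment $\lambda\theta+u^2$, and its Cauchy transform $g_u$ satisfies \eqref{pastur}.

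The Hermitian case is Pastur's theorem \cite{Pastur}. The non-Hermitian case is the square case of \cite[Theorem 1.1]{DS}. That theorem says that the Stieltjes transform $\mathfrak m(w)=\int(t-w)^{-1}d\nu(t)$ of the limiting law $\nu$ of the squared singular values solves
\begin{equation*}
\mathfrak m=\int\frac{d\rho_S(x)}{\lambda x^2/(1+u^2\mathfrak m)-(1+u^2\mathfrak m)\,w}.
\end{equation*}
As $\rho_S$ is symmetric in this case, the substitution $g_u(z)=-z\,\mathfrak m(z^2)$ turns this into \eqref{pastur}. In both cases the statement for random $S$ follows from the one for deterministic $S$ by conditioning and passing to subsequences.

\begin{thebibliography}{99}

\bibitem{BM} J. Barbier and N. Macris, Statistical limits of dictionary learning: random matrix theory and the spectral replica method, Phys. Rev. E \textbf{106}, 024136 (2022), arXiv:2109.06610.

\bibitem{Schmidt} H. C. Schmidt, \emph{Statistical physics of sparse and dense models in optimization and inference}, Ph.D. thesis (2018).

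\bibitem{MKMZ} A. Maillard, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising, arXiv:2110.08775.

\bibitem{Troiani} E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborov\'a, Optimal denoising of rotationally invariant rectangular matrices, arXiv:2203.07752.

\bibitem{PBM} F. Pourkamali, J. Barbier, and N. Macris, Matrix inference in growing rank regimes, IEEE Trans. Inf. Theory \textbf{70}, no. 11 (2024), arXiv:2306.01412.

\bibitem{PM} F. Pourkamali and N. Macris, Rectangular rotational invariant estimator for high-rank matrix estimation, Inf. Inference \textbf{14}, iaaf015 (2025), arXiv:2403.04615.

\bibitem{GZ} A. Guionnet and O. Zeitouni, Large deviations asymptotics for spherical integrals, J. Funct. Anal. \textbf{188}, 461 (2002).

\bibitem{GH} A. Guionnet and J. Huang, Large deviations asymptotics of rectangular spherical integral, arXiv:2106.07146.

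\bibitem{MTMKZ} A. Maillard, E. Troiani, S. Martin, F. Krzakala, and L. Zdeborov\'a, Bayes-optimal learning of an extensive-width neural network from quadratically many samples, Adv. Neural Inf. Process. Syst. \textbf{37} (2024), arXiv:2408.03733.

\bibitem{BABP} J. Bun, R. Allez, J.-P. Bouchaud, and M. Potters, Rotational invariant estimator for general noisy matrices, IEEE Trans. Inf. Theory \textbf{62}, 7475 (2016).

\bibitem{Semerjian} G. Semerjian, Matrix denoising: Bayes-optimal estimators via low-degree polynomials, arXiv:2402.16719.

\bibitem{Lewis} A. S. Lewis, The convex analysis of unitarily invariant matrix functions, J. Convex Anal. \textbf{2}, 173 (1995); Convex analysis on the Hermitian matrices, SIAM J. Optim. \textbf{6}, 164 (1996).

\bibitem{He} Z. He, Q. Chen, J. Ma, H. Zhang, and X. Yuan, Extensive-rank matrix denoising under i.i.d. non-Gaussian noise, arXiv:2611.29179.

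\bibitem{LP} O. Ledoit and S. P\'ech\'e, Eigenvectors of some large sample covariance matrix ensembles, Probab. Theory Relat. Fields \textbf{151}, 233 (2011).

\bibitem{Voiculescu} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory, I, Commun. Math. Phys. \textbf{155}, 71 (1993); V, Invent. Math. \textbf{132}, 189 (1998).

\bibitem{Gallager} R. G. Gallager, A simple derivation of the coding theorem and some applications, IEEE Trans. Inf. Theory \textbf{11}, 3 (1965).

\bibitem{BCKO} J. Barbier, F. Camilli, J. Ko, and K. Okajima, On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance, arXiv:2411.01974.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, 2006).

\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).

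\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).

\bibitem{Pastur} L. A. Pastur, On the spectrum of random matrices, Theor. Math. Phys. \textbf{10}, 67 (1972).

\bibitem{DS} R. B. Dozier and J. W. Silverstein, On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices, J. Multivariate Anal. \textbf{98}, 678 (2007).

\end{thebibliography}

\end{document}
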